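# The error exponent of scale-invariant branching MERA codes under successive decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Branching MERA codes replace the CNOT layer of a polar code by a convolutional one, and they have been reported to have a larger error exponent. We study the binary linear codes of this kind that have two branches and repeat one layer, of any fixed depth, at every position and scale. At any positive rate, over any binary-input classical or classical-quantum channel with non-orthogonal outputs, every successive decoder has average block error probability at least $2^{-N^{1/2+o(1)}}$. This disproves the exponent $\frac12\log_2 3$ stated for the convolutional polar code.

For that code with open boundary we prove two further results. It achieves the symmetric Holevo capacity of every such channel, with exponent exactly $1/2$. On classical channels that are neither perfect nor useless, successive decoding with block error probability at most $1/N$ forces a gap to the symmetric capacity of order at least $N^{-0.28}$, as it does for polar codes. The last bound extends to every mixing layer with open boundary when the noise is small enough.

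The proofs identify the encoder with an iterated Frobenius map on a field of Laurent series.

## 1 Introduction

Two numbers describe how well a family of codes achieves capacity. The error exponent $\beta$ says that the block error probability falls like $2^{-N^\beta}$ at a fixed rate. The scaling exponent $\mu$ says that the gap to capacity closes like $N^{-1/\mu}$. Random codes have $\beta=1$ and $\mu=2$, while Arıkan's polar codes [1] have $\beta=1/2$ [2] and $\mu\ge 3.579$ [3]. Larger kernels can do better, but they are costly to decode, and no binary kernel of size below 15 has $\beta>1/2$ [4].

Wilde and Guha extended polar codes to classical-quantum channels [5]. Hirche's thesis [6] develops this extension for networks and compound channels. It closes by asking whether the branching MERA codes of Ferris and Poulin [7, 8] improve the error rate and the finite-length behaviour. These codes keep the two-branch recursion of polar codes, but let the gates of each layer overlap. On classical channels, successive cancellation still takes time $O(N\log N)$.

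The answer has appeared to be yes. Ferris, Hirche and Poulin [9] studied the simplest example, the convolutional polar code. They stated the exponent $\frac12\log_2 3\approx0.79$ for successive cancellation, and their simulations show clear gains. Deeper layers were explored numerically in [10]. Morozov and Trifonov [11] and Morozov [12] computed distances and erasure behaviour for finite blocks. We know of no earlier upper bound on the asymptotic exponent.

In this work we treat all binary linear two-branch codes built from one repeated layer. Our results are the following.

- The convolutional polar code with open boundary achieves the symmetric Holevo capacity with every exponent $\beta<1/2$ (Theorem 1).
- No layer of any depth gives an exponent above $1/2$ under successive decoding, whatever the boundary conditions and the information set (Theorem 2). This is the main result, and it contradicts the exponent stated in [9].
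- With open boundary and block error probability at most $1/N$, the lower bound $\mu\ge3.57$ survives. This holds for the convolutional polar code on all non-trivial classical channels, and for every mixing layer on classical channels with small nonzero noise (Theorem 3).

The reason is algebraic. Over $\mathbb F_2$, spreading out a sequence is the same as squaring its generating series. A layer therefore determines a finite extension of a field of Laurent series, and the trivial extension gives Arıkan's code. For the convolutional polar code the extension is quadratic. In a suitable basis the code consists of two polar codes joined by extra CNOT gates, much as in the alignment constructions of [13, 6]. In general, Galois theory shows that the extra gates couple a position to only polylogarithmically many others.

The polynomial description of Arıkan's matrix is that of repeated-root cyclic codes [14], and partial distances are the tool of [4]. Lemma 2 uses the Artin–Schreier expansions familiar from Abhyankar's example and Kedlaya's work [15]. The martingale arguments follow [1, 2].

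Section 2 defines the codes and gives their algebraic form. Section 3 treats capacity and block error probability for classical-quantum channels. Section 4 treats finite block lengths, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Notation and definitions

Logarithms are to base two, and $h_2$ is the binary entropy. A *source* $V=(X\mid B)$ is a bit $X$ with finite-dimensional side information $B$, described by subnormalized states $\sigma_0,\sigma_1$. We put
$$H(V)=H(X\mid B),\qquad Z(V)=2\|\sqrt{\sigma_0}\sqrt{\sigma_1}\|_1,\qquad P_e(V)=\tfrac12\bigl(1-\|\sigma_0-\sigma_1\|_1\bigr).$$
A channel $W:x\mapsto\rho_x$ with uniform input is a source, and its symmetric Holevo capacity is $I(W)=1-H(W)$.

We identify sources that differ by relabelling classical side information, or by adding a function of it to $X$. We write $V\succeq V'$ if $V$ arises from $V'$ by adding side information. This cannot increase $H$, $Z$ or $P_e$.

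Two independent copies of $V$ give $V^-=(X_1+X_2\mid B_1B_2)$ and $V^+=(X_2\mid X_1+X_2,B_1B_2)$. Iterating $r$ times gives Arıkan's sources $V^{(e)}$, $0\le e<2^r$. We use the standard relations [5], [16, Section III]
$$2P_e\le Z\le2\sqrt{P_e(1-P_e)},\qquad-\log(1-P_e)\le H\le h_2(P_e),\tag{1}$$
$$H(V^-)+H(V^+)=2H(V),\qquad Z(V^-)\le2Z(V),\qquad Z(V^+)=Z(V)^2.\tag{2}$$
Multiplicativity of the trace norm gives
$$1-2P_e(V^-)=(1-2P_e(V))^2.\tag{3}$$
Finally, any two bits satisfy
$$Z(X+Y\mid B)\le Z(X\mid Y,B)+Z(Y\mid B).\tag{4}$$
Indeed, $\|\sqrt\rho\sqrt\sigma\|_1$ is subadditive in each argument, by Rotfel'd's inequality $\operatorname{tr}\sqrt{P+Q}\le\operatorname{tr}\sqrt P+\operatorname{tr}\sqrt Q$. Expanding the left side of (4) gives four terms, whose sum is $Z(X\mid Y,B)+Z(Y\mid X,B)$.

### 2.2 Branching MERA codes

A *layer* is an invertible $\mathbb F_2$-linear map $T:u\mapsto(x^0,x^1)$ from one two-sided binary sequence to two, with the following properties.

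- Shifting $u$ by two places shifts $x^0$ and $x^1$ by one place.
- $T$ and $T^{-1}$ have finite range $w$: they connect $u_t$ with $x^0_i$ or $x^1_i$ only if $|t-2i|\le w$.

Any CNOT circuit of finite depth and range with period two, followed by the separation of even and odd wires, is a layer. Writing $u(z)=\sum_tu_tz^t$, the inverse of a layer has the form
$$u(z)=g_0(z)\,x^0(z^2)+g_1(z)\,x^1(z^2)\tag{5}$$
with Laurent polynomials $g_0,g_1$. The layer is *mixing* if $g_0$ and $g_1$ have the same lowest exponent. Arıkan's layer has $g_0=1$ and $g_1=1+z$. The layer of the convolutional polar code is
$$x^0_i=u_{2i}+u_{2i+1}+u_{2i+2},\qquad x^1_i=u_{2i+1}+u_{2i+2},\tag{6}$$
which has $g_0=z^{-1}+1$ and $g_1=z^{-1}+1+z$. Both are mixing.

For $N=2^n$, let $T_N:\mathbb F_2^N\to\mathbb F_2^{N/2}\times\mathbb F_2^{N/2}$ be linear and invertible. We require the matrices of $T_N^{\pm1}$ to agree with those of $T^{\pm1}$, except in entries where both $t$ and $2i$ lie within $w$ of the ends of the block. After enlarging $w$, this covers both omitted gates and gates that wrap around. The boundary is *open* if $T_N^{\pm1}$ also have range $w$. By the *open convolutional polar code* we mean (6) with $u_N=0$.

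The encoder $G_N$ applies $T_N$ and then $G_{N/2}$ to each branch, with $G_1$ the identity. Send $G_N(u)$ through $N$ copies of $W$, with $u$ uniform. The split channels are
$$W_t=(u_t\mid u_{<t},B^N),\qquad 0\le t<N,$$
and $\sum_tH(W_t)=NH(W)$. The *partial distance* $d_t$ is the least weight of $G_N(u)$ over inputs whose first nonzero bit is $u_t$.

A code is specified by an information set $\mathcal I$, and the other bits are frozen. As in [1, 5, 6], the block error probability $P_{\rm bl}$ is averaged over uniform messages and uniform frozen bits. A decoder is *successive* if its estimate of $u_t$ makes no use of the values of frozen bits after position $t$. Every such decoder has
$$P_{\rm bl}\ge\max_{t\in\mathcal I}P_e(W_t).\tag{7}$$
The quantum successive cancellation decoder is successive. Gao's union bound [17] shows that it satisfies
$$P_{\rm bl}\le2\sum_{t\in\mathcal I}Z(W_t).\tag{8}$$
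The derivation in [6, Section 3.1.3] applies to any invertible encoder.

### 2.3 The encoder as a Frobenius map

Let $L=\mathbb F_2((z))$. For $y\in L$, let $v(y)$ be its lowest exponent and $[y]_k$ its coefficient of $z^k$. Put $\mathfrak m^k=z^k\mathbb F_2[[z]]$. Label the branches so that $v(g_0)\le v(g_1)$, and define
$$\theta=g_1/g_0,\qquad s=\begin{cases}\theta+1&\text{if the layer is mixing,}\\ \theta&\text{otherwise.}\end{cases}$$
Then $\nu=v(s)$ is positive, and $L$ is an extension of degree $\nu$ of $K=\mathbb F_2((s))$.

Since $x(z^2)=x(z)^2$, multiplying (5) by $g_0$ gives $g_0u=(g_0x^0)^2+\theta(g_0x^1)^2$. After $r$ layers there are $M=2^r$ branches $x_j$, and
$$U=\sum_{j=0}^{M-1}\theta^jX_j^M,\qquad\text{where } U=g_0u,\quad X_j=g_0x_j.\tag{9}$$
Since $T$ is invertible, every $y\in L$ has exactly one expansion of this form. Let $\|y\|$ be its number of nonzero terms. The $M$-th power is additive and $\theta^{j+M}a^M=\theta^j(\theta a)^M$, so
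$$\|y+y'\|\le\|y\|+\|y'\|,\qquad\|yy'\|\le\|y\|\,\|y'\|.\tag{10}$$
The case $M=2$ shows that $L$ is spanned over $K$ by squares. Hence $L/K$ is separable.

To return to finite blocks, write $N=2^mM$. The first $r$ layers split $u$ into $M$ blocks $x_j$ of length $2^m$. Call $t$ *interior* if $5w\le t/M\le2^m-5w$.

**Lemma 1.** *Let $t$ be interior and $k=t+v(g_0)$.*

*(a) With $\delta_k=\min\{\|y\|:v(y)=k\}$, we have $\delta_k\le d_t\le2^m\delta_k$.*

*(b) Suppose that the boundary is open, and define $U$ from the finite blocks $x_j$ by (9). Then $W_t=([U]_k\mid U\bmod\mathfrak m^k,B^N)$.*

*Proof.* Through $r$ infinite layers, position $t$ is connected with bit $i$ of a branch only if $|t/M-i|<w$. So if $u\in L$ has valuation $t$, its branches vanish for $i\le t/M-w$. Deleting their bits with $i\ge t/M+w$ does not change $u\bmod\mathfrak m^{t+1}$. On the remaining bits, and on all wires connected to them, the finite and infinite layers agree.

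Starting from a minimizer for $\delta_k$, this truncation gives a finite input with first nonzero bit $t$ and at most $\delta_k$ nonzero blocks. Starting from any finite input with first nonzero bit $t$, it shows that at least $\delta_k$ blocks are nonzero. Each nonzero block contributes a weight between $1$ and $2^m$. This proves (a).

For (b), put $\tilde u=U/g_0$. If $u_{<t}=0$ or $\tilde u\in\mathfrak m^t$, the blocks vanish for $i\le t/M-w$, because no gate wraps around. Then $u$ and $\tilde u$ both vanish below $t-2wM$, and they agree from there up to position $t$. Thus the two linear observations $u_{<t}$ and $\tilde u\bmod\mathfrak m^t$ have the same kernel, and $u_t=\tilde u_t$ on it. Multiplication by $g_0$ shifts valuations by $v(g_0)$ and preserves leading coefficients. ∎

In (b) the blocks, with their channel outputs, are independent and identically distributed. So for fixed $m$, doubling the block length replaces $U$ by $U_0^2+\theta U_1^2$, where $U_0,U_1$ are independent copies of $U$.

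## 3 Classical-quantum channels

### 3.1 Achieving the symmetric capacity

We begin with the convolutional polar code, where the extension $L/K$ is explicit.

**Theorem 1.** *Consider the open convolutional polar code, a binary-input classical-quantum channel $W$, and $0<\beta<1/2$. The fraction of positions with $Z(W_t)\le2^{-N^\beta}$ tends to $I(W)$. Consequently, successive cancellation achieves every rate $R<I(W)$ with $P_{\rm bl}=o(2^{-N^\beta})$.*

*Proof.* Here $s=z^2/(1+z)$, so $\xi=1/z$ satisfies
$$\xi^2+\xi=s^{-1}.\tag{11}$$
Write $U=A+\xi C$, with $A=\sum A_as^a$ and $C=\sum C_as^a$ in $K$. As $v(\xi s^a)=2a-1$ and $v(s^a)=2a$, the decoding order is $\dots,C_a,A_a,C_{a+1},\dots$.

Let a prime denote the next block length. Since $\theta=1+s$, the map $(y_0,y_1)\mapsto y_0^2+\theta y_1^2$ acts on $K$ as Arıkan's layer. It puts the sum of the two $a$-th coefficients in place $2a$, and the second of them in place $2a+1$. By (11), $C'$ is the image of two copies of $C$ under this map, and
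$$A'_a=\tilde A_a+C'_{a+1},\tag{12}$$
where $\tilde A$ is the image of two copies of $A$. So each layer consists of two polar layers, joined by one CNOT gate per index.

*Comparison with polar steps.* We omit the channel outputs from the notation. By Lemma 1, the interior split channels are
$$E_a=(A_a\mid A_{<a},C_{\le a}),\qquad D_a=(C_a\mid A_{<a},C_{<a}).$$
Exchanging $A_a$ and $C_{a+1}$ in the order gives the auxiliary sources
$$F_a=(A_a\mid A_{<a},C_{\le a+1}),\qquad Q_a=(C_a\mid A_{<a-1},C_{<a}).$$
We have $F_a\succeq E_a$ and $D_a\succeq Q_a$. The chain rule gives
$$H(E_a)+H(D_{a+1})=H(F_a)+H(Q_{a+1}).\tag{13}$$
By (12), $A'$ may be replaced by $\tilde A$ throughout $F'_a$ and $Q'_a$, and in the side information of $E'_a$. Comparing side information then yields
$$Q'_{2a}\succeq Q_a^-,\qquad Q'_{2a+1}\succeq Q_a^+,\qquad F'_{2a}=E_a^-,\qquad F_a^+\succeq F'_{2a+1}\succeq E_a^+.\tag{14}$$
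By (4) and (12), $Z(E'_a)\le Z(F'_a)+Z(Q'_{a+1})$. Hence, for $b\in\{0,1\}$,
$$Z(E'_{2a+b})\le2Z(E_a)^{1+b}+Z(Q'_{2a+b+1}).\tag{15}$$
The sources $Q'_{2a+2}$, $E'_{2a+1}$ and $E_a^+$ have the same side information, and their bits sum to zero by (12). Therefore
$$H(Q'_{2a+2})\le H(E'_{2a+1})+H(E_a).\tag{16}$$

*Polarization.* Fix a large $m$. Choose $a_m$ uniformly among the indices at length $2^m$, omitting $O(1)$ of them at each end so that all descendants are interior. Put $a_n=2a_{n-1}+b_n$ with independent uniform bits $b_n$. Sources indexed by $a_n$ or $a_n+1$ are taken at length $2^n$.

By (2) and (14), $H(F_{a_n})$ is a bounded submartingale and $H(Q_{a_n})$ is a bounded supermartingale. Let $f$ and $q$ be their almost sure limits. The corresponding entropies at all children and grandchildren of $a_n$ have the same limits. This follows from the conditional Borel–Cantelli lemma, since each of these indices is visited with conditional probability at least $1/4$.

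Almost surely, arbitrarily long runs of zeros and of ones occur. If $q<1$, then $Z(Q_{a_n})$ eventually stays away from $1$. Along a run of ones it is bounded by its repeated squares, so $q=0$. If $f>0$, the same argument with (3) and runs of zeros gives $f=1$. Thus $f,q\in\{0,1\}$.

Suppose that $f=0$. Then $H(E_{a_n})\le H(F'_{2a_n})\to0$. By (16), $H(Q_{a_n+1})\to0$ along the times with $b_n=1$. Infinitely often also $b_{n-1}=0$, and then $a_n+1$ is a grandchild of $a_{n-2}$. So $f=0$ implies $q=0$ almost surely.

*Speed.* Call a sequence *fast* if, for every $\beta<1/2$, it is eventually at most $2^{-2^{\beta n}}$. Suppose that $y_n\to0$ and $0\le y_n\le2y_{n-1}^{1+b_n}+\zeta_n$, with $\zeta_n$ fast. We claim that $y_n$ is almost surely fast.

Put $\Lambda_n=\log\log(1/y_n)$. For every $\delta>0$ and all large $n$,
$$\Lambda_n\ge\min(\Lambda_{n-1}+b_n,\ \beta n)-\delta.$$
Unrolling gives
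$$\Lambda_n\ge\min_{m\le i\le n}(\beta i+b_{i+1}+\dots+b_n)-\delta n-O(1).$$
By the strong law of large numbers this is at least $(\beta-\delta)n-o(n)$, which proves the claim.

If $q=0$, the claim and (14) show that $Z(Q_{a_n})$ is fast, and hence so is $Z(D_{a_n})$. Runs of ones up to time $n$ have length $O(\log n)$ almost surely. So $a_n+1$ descends from some $a_{n-i}$ with $i=O(\log n)$. Each step at most doubles $Z$, so $Z(Q_{a_n+1})$ is fast too. If $f=0$, the claim and (15) now show that $Z(E_{a_n})$ is fast.

By (13), $\mathbb Ef+\mathbb Eq=2H(W)+O(2^{-m})$. The fraction of positions with $Z(W_t)\le2^{-N^\beta}$ is therefore asymptotically at least $I(W)-O(2^{-m})$, and $m$ was arbitrary. Conservation of entropy gives the matching upper bound. The statement about $P_{\rm bl}$ follows from (8), applied with a slightly larger $\beta$. ∎

### 3.2 Block error probability

We now show that no layer does better.

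**Theorem 2.** *Fix any layer and any boundary conditions. There is a constant $c$ such that, for $N=2^n\ge4$, all but a fraction $c/n$ of the positions satisfy*
$$\Bigl|\log d_t-\frac n2\Bigr|\le c\sqrt{n\log n}\quad\text{if the layer is mixing},\qquad d_t\le n^c\quad\text{otherwise}.$$
*Consequently, fix $R>0$ and a binary-input classical-quantum channel with $Z(W)>0$. For every information set of size at least $RN$, every successive decoder has*
$$P_{\rm bl}\ge2^{-N^{1/2+o(1)}}.$$

The convolutional polar code shows the idea. By the binomial theorem over $\mathbb F_2$,
$$\|s^e\|=\|(1+\theta)^e\|=2^{\operatorname{wt}(e\bmod M)},\tag{17}$$
where $\operatorname{wt}$ counts the ones in the binary expansion. For most $e$ this is $M^{1/2+o(1)}$, which handles the even valuations. For the odd ones, iterate (11):
$$\xi=\xi^M+s^{-1}+s^{-2}+s^{-4}+\dots+s^{-M/2}.$$
So $\xi s^e$ is a sum of only $r+1$ terms to which (17) applies. The next lemma provides such an element for every layer.

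**Lemma 2.** *There is $\pi\in L$ with $v(\pi)=1$ such that, for every $M=2^r$, $\pi$ is a sum of at most $\operatorname{poly}(r)$ terms $s^ea^M$ with $e\in\mathbb Z$ and $a\in L$.*

*Proof.* Let $\bar K\supset L$ be a separable closure of $K$. Call $y\in\bar K$ *sparse* if, for every $r$, it is a sum of at most $\operatorname{poly}(r)$ terms $s^ea^M$ with $a\in\bar K$. The polynomial may depend on $y$.

The sparse elements form a ring, which is preserved by the automorphisms of $\bar K$ over $K$. This ring contains the following elements.

1. All constants algebraic over $\mathbb F_2$, since they are $M$-th powers.
2. The roots $s^{\pm1/h}$ for odd $h$. Indeed, if $eh+iM=1$, then $s^{1/h}=s^e(s^{i/h})^M$.
3. Every root $y$ of $y^2+y=f$ with $f$ sparse. Indeed, $y=y^M+\sum_{i<r}f^{2^i}$, and squaring does not increase the number of terms.

We use two standard facts on finite Galois extensions of $K$ [18, Chapter IV]. The wild inertia group is a $2$-group. Its fixed field is tamely ramified, and so lies in $K_0=\mathbb F_{2^d}((s^{1/h}))$ for some $d$ and some odd $h$. Apply these facts to the Galois closure of $L/K$. They give a tower $K_0\subset K_1\subset\dots\subset K_l$ with $L\subset K_l$, in which each step is separable of degree two. Thus $K_{i+1}=K_i(y)$, where $y^2+y=f$ for some $f\in K_i$.

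We claim that the sparse elements of $K_i$ are dense in $K_i$. For $K_0$ this follows from items 1 and 2. Assume it for $K_i$. Every $\epsilon\in K_i$ of positive valuation equals $\gamma^2+\gamma$, with $\gamma=\sum_{j\ge0}\epsilon^{2^j}\in K_i$. So we can replace $f$ by a nearby sparse element without changing $K_{i+1}$. Then $y$ is sparse by item 3, and the claim follows for $K_{i+1}=K_i+yK_i$.

The trace from $K_l$ to $L$ is continuous and surjective. It preserves sparseness because it is a sum of conjugates. So sparse elements are dense in $L$, and one of them, $\pi$, has valuation one.

It remains to place the coefficients in $L$. Merging terms whose exponents agree modulo $M$ gives $\pi=\sum_{0\le e<M}s^ea_e^M$, with at most $\operatorname{poly}(r)$ nonzero $a_e$. Such an expansion is unique in $\bar K$, because $s$ is not a square there. By (9), $\pi$ also has such an expansion with coefficients in $L$. Hence all $a_e$ lie in $L$. ∎

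For the lower bound on $d_t$ we need one valuation at which every element has full weight.

**Lemma 3.** *For a mixing layer, let $k_0=-1-v(d\theta/dz)$. Every $y\in L$ with $v(y)=k_0$ has $\|y\|=M$.*

*Proof.* The derivative is nonzero because $\theta$ is not a square. Since $v(\theta)=0$, the differential $y\theta^{-j}\,d\theta/\theta$ has a simple pole, and hence residue $1$, for every $j$.

Suppose that the $j$-th term in the expansion of $y$ vanishes. Then $y\theta^{-j}$ is a sum of nonzero terms $\theta^ia^M$ with $0<|i|<M$. Write $i=2^lh$ with $h$ odd, and put $Y=\theta^ha^{M/2^l}$. As $M/2^l$ is even, $dY/Y=d\theta/\theta$. Therefore
$$\theta^ia^M\,d\theta/\theta=Y^{2^l-1}\,dY.$$
This has residue zero: after lifting $Y$ to $\mathbb Z((z))$, the differential $2^lY^{2^l-1}dY$ is exact. Summing over the terms gives a contradiction. ∎

*Proof of Theorem 2.* We may assume that $n$ is large. Take $m=\lceil\log n\rceil$ and $r=n-m$. All but a fraction $O(1/n)$ of the positions are then interior.

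For $k=\nu i+j$ with $0\le j<\nu$, put $y_k=s^i\pi^j$, which has valuation $k$. By Lemma 2, $\pi^j$ is a sum of terms $s^ea^M$, with $e$ ranging over a set $\mathcal E_j$ of size $\operatorname{poly}(n)$. If the layer is not mixing, then $s=\theta$, so $\|y_k\|\le|\mathcal E_j|$. Lemma 1(a) gives the assertion in this case.

If the layer is mixing, (10) and (17) give
$$\|y_k\|\le\sum_{e\in\mathcal E_j}2^{\operatorname{wt}((e+i)\bmod M)}.$$
For uniform $i$ modulo $M$, each exponent is a sum of $r$ uniform bits. By Hoeffding's inequality, it exceeds $r/2+\lambda$ with probability at most $\exp(-2\lambda^2/r)$. Take $\lambda$ to be a large multiple of $\sqrt{n\log n}$, and use a union bound over $\mathcal E_j$. In any interval of $N$ integers, all but $O(N/n)$ values of $k$ then satisfy
$$\|y_k\|\le2^{n/2+O(\sqrt{n\log n})}.\tag{18}$$
This gives the upper bound on $d_t$, by Lemma 1(a).

For any $y$ of valuation $k$, Lemma 3 and (10) give $\|y\|\,\|y_{k_0-k}\|\ge M$. Applying (18) to $k_0-k$ gives the lower bound on $d_t$.

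Finally, let $x^*$ be a codeword attaining $d_t$, and fix $u_{<t}$. The outputs for $u_t=0$ and $u_t=1$ are uniform mixtures of the product states $\rho_x$ and $\rho_{x+x^*}$, over the same set of words $x$. Joint concavity of $\|\sqrt\rho\sqrt\sigma\|_1$ and (1) give
$$Z(W_t)\ge Z(W)^{d_t},\qquad P_e(W_t)\ge\tfrac14Z(W)^{2d_t}.\tag{19}$$
For large $n$, every set of $RN$ positions contains one with $d_t\le N^{1/2+o(1)}$. Now apply (7). ∎

By Theorems 1 and 2, the open convolutional polar code has exponent exactly $1/2$ at every rate $0<R<I(W)$, whenever $Z(W)>0$.

## 4 Finite block lengths

Put $\varphi(h)=h(1-h)$. The bound $\mu\ge3.579$ of Hassani, Alishahi and Urbanke [3] rests on the following estimate. There are constants $c_1>0$ and $\gamma\approx1-1/3.579>0.72$ such that
$$\sum_{e=0}^{M-1}\varphi\bigl(H(V^{(e)})\bigr)\ge c_1M^\gamma\,\varphi\bigl(H(V)\bigr)\tag{20}$$
for every binary-input symmetric classical channel $V$ and every $M=2^r$. Symmetrization does not change these entropies, so (20) holds for all classical sources. We show that branching MERA codes inherit this obstruction.

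**Theorem 3.** *Let the layer be mixing and the boundary open. Let $W$ be a binary-input classical channel with $0<I(W)<1$. Assume either that the code is the open convolutional polar code, or that $P_e(W)$ is below a positive constant depending only on the layer and on $w$. Then there is $c>0$ such that, for all large $N$,*
$$\sum_t\varphi\bigl(H(W_t)\bigr)\ge cN^{0.72}.$$
*If a successive decoder has $P_{\rm bl}\le1/N$ at such a length, the rate is at most $I(W)-\frac c2N^{-0.28}$.*

We first find conditions under which the code acts locally as a polar code. We then show that these conditions occur and persist.

### 4.1 Local reduction to a polar code

We work with the random series $U$ of Lemma 1(b), for a fixed $m$. Let $H_k$ and $p_k$ be the entropy and the error probability of $([U]_k\mid U\bmod\mathfrak m^k,B)$. A prime now refers to $r\ge1$ further layers, so that $U'=\sum_{j<M}\theta^jU_j^M$ with independent copies $U_j$.

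A *track* through $k$ is a subspace $S=Ky$ with $v(y)=k$. Then $S'=Ky^M$ is a track through each of the positions $Mk+\nu e$. In Lemma 4 we also allow $S=S'=0$.

Put $\omega=4w+2\nu$. Let $\varepsilon(k,S)$ be the least error probability for guessing
$$U\bmod(S+\mathfrak m^{k+\omega})\qquad\text{from}\qquad U\bmod\mathfrak m^{k-\omega}\ \text{ and }\ B.$$
It measures the uncertainty near position $k$ that does not lie along $S$.

Let $Mk\le k'<M(k+\nu)$. The choice of $\omega$ has two consequences. First, $M(k+\omega)\ge k'+\omega$. Second, $U'\bmod\mathfrak m^{k'-\omega}$ determines every $U_j\bmod\mathfrak m^{k-\omega}$. Indeed, by the range of the layer, $v(\sum_j\theta^ja_j^M)\ge l$ implies $v(a_j)\ge l/M-2w$.

**Lemma 4.** *For $Mk\le k'<M(k+\nu)$, the following hold.*

*(a) $\varepsilon'(k',S')\le M\varepsilon(k,S)$.*

*(b) $\varepsilon'(k',S')\le M^2\varepsilon(k,S)^2$ for all but $c_2r$ values of $k'$.*

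*(c) If $M\ge c_2$, then $\varepsilon'(Mk,Kz^{Mk})\le M^2\varepsilon(k,0)^2$.*

*The constant $c_2$ depends only on the layer and on $w$.*

*Proof.* Guess the class of each $U_j$ modulo $S+\mathfrak m^{k+\omega}$ from its own data. Correct guesses determine the required class of $U'$, which gives (a).

For (b) and (c), choose a tuple of series that is consistent with $U'\bmod\mathfrak m^{k'-\omega}$ and with all but at most one guess. Output the class of its image under (9). The guesses are independent, so at most one is wrong, except with probability $M^2\varepsilon(k,S)^2$. In that case the true tuple is also a candidate. Modulo $S'+\mathfrak m^{k'+\omega}$, the output then differs from the truth by a two-term sum
$$\Delta=\theta^ja^M+\theta^{j'}a'^M,\qquad j\ne j',\qquad\Delta\in S'+\mathfrak m^{k'-\omega}.$$

We determine the possible valuations of such sums, allowing $a,a'$ to lie in the Galois closure $\tilde L$ of $L/K$. Extend $v$ to $\tilde L$. If $v(a)\ne v(a')$, then $v(\Delta)=M\min(v(a),v(a'))$. Otherwise, write $j'-j=2^ih$ with $h$ odd and $i<r$. For $\Delta\neq0$ we get
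$$\Delta=\theta^ja'^M(\eta^2+\theta^h)^{2^i},\qquad\eta=(a/a')^{M/2^{i+1}}.\tag{21}$$
Differentiate $\eta^2+\theta^h$ with respect to a uniformizer of $\tilde L$. The result is $\theta^{h-1}$ times the derivative of $\theta$, which is fixed and nonzero. Hence $0\le v(\eta^2+\theta^h)\le O(1)$. It follows that two-term sums take only $O(r)$ valuations in any interval of length $O(M)$.

Consider (b). For $S=0$, an error requires $|v(\Delta)-k'|\le\omega$, which leaves $O(r)$ values of $k'$.

For $S=Ky$, put $Y=\Delta/y^M$. An error requires $\max_{\kappa\in K}v(Y-\kappa)$ to be within $\omega$ of $k'-Mk$. This maximum differs by $O(1)$ from $\min_\sigma v(\sigma Y-Y)$, where $\sigma$ ranges over $\operatorname{Gal}(\tilde L/K)$. The reason is that both quantities define norms on the quotient of $L$ by its subspace $K$, and this quotient has finite dimension over $K$. Each $\sigma Y-Y$ is again a two-term sum, so again only $O(r)$ values of $k'$ allow an error.

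For (c), take $S=0$ and $k'=Mk$. After dividing by $z^{Mk}$, we must show that $-\omega\le v(\Delta)<\omega$ implies $\Delta\in K+\mathfrak m^\omega$. If $v(a),v(a')\ge0$, then $a^M$ and $a'^M$ are constants modulo $\mathfrak m^M$, and we are done.

Otherwise, for large $M$ the two valuations must be equal and negative. Then (21) forces $2^i>\omega$, and shows that $\Delta\theta^{-j}$ is a $2^i$-th power in $L$. Its valuation is a multiple of $2^i$ in $[-\omega,\omega)$, hence zero. Thus $\Delta\equiv\theta^j\bmod\mathfrak m^{2^i}$. ∎

**Lemma 5.** *Let $S$ be a track through $k$, and put $\varepsilon=\varepsilon(k,S)$. Let $V$ be the source at position $k$, with the class $U\bmod(S+\mathfrak m^{k+\omega})$ added to its side information. For $0\le e<M$, adding the $M$ corresponding classes to the primed source at position $Mk+\nu e$ turns it into $V^{(e)}$.*

*Adding one class changes the error probability by at most $\varepsilon$, and the entropy by $O(\sqrt\varepsilon)$.*

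*Proof.* Write $S=Ky$ and $k'=Mk+\nu e$. Two tuples with the same classes differ by $\kappa_jy$ modulo $\mathfrak m^{k+\omega}$, with $\kappa_j\in K$. Modulo $\mathfrak m^{k'+\omega}$, their images differ by
$$y^M\sum_j(1+s)^j\kappa_j^M=y^M\sum_{l=0}^{M-1}s^l\alpha_l^M,\qquad\alpha_l=\sum_j\binom jl\kappa_j.$$
The nonzero terms on the right have distinct valuations. So the difference lies in $\mathfrak m^{k'}$ exactly when all $\kappa_j$ lie in $\mathbb F_2[[s]]$ and $\alpha_l(0)=0$ for $l<e$. Its coefficient of $z^{k'}$ is then $\alpha_e(0)$. The matrix $\binom jl\bmod2$ is Arıkan's, which proves the first assertion.

Each added class can be guessed from the existing side information with error at most $\varepsilon$, among at most $2^{2\omega}$ candidates. The second assertion follows from the union bound and Fano's inequality. ∎

### 4.2 Proof of Theorem 3

Fix $M=2^r\ge c_2$ so large that
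$$c_1M^\gamma\ge M^{0.72},\qquad c_2r\sqrt M+1\le M^{0.6}.$$

*A reliable window.* We first find $m$ and a position $k$ at length $2^m$ with $\varepsilon(k,0)\le1/(2M^2)$. We require $k$ to be at least a sufficiently large constant away from both ends. All positions used later stay within bounded distance of $k$ after rescaling to length $2^m$, so they are interior.

If the noise is small, take a fixed large $m$ and use $\varepsilon(k,0)\le2^mP_e(W)$.

For the open convolutional polar code, consider inputs supported on the last $l$ positions. By (6), their branches are supported on the last $\lfloor l/2\rfloor+1$ positions. An input $(a,b)\ne0$ on the last two positions has the branches $(a,a+b)$ and $(a,b)$, both nonzero. So for fixed $l$, these inputs form a code whose minimum distance tends to infinity with $m$. As $Z(W)<1$, the last $l$ bits can be decoded with vanishing error, given the earlier ones. A position at a fixed large distance from the end therefore works for large $m$.

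*An isolated unpolarized position.* We show that, for every $\eta>0$, some length has a position $k$ and a track $S$ through it with
$$\varphi(H_k)\ge\tfrac1{20},\qquad\varepsilon(k,S)\le\eta.\tag{22}$$

Apply Lemma 4(b) $i$ times with $S=0$, and then Lemma 4(a) with $2^i$ copies. At a length $2^n$ with $n=O(i)$, this gives $2^i$ consecutive positions on which
$$p_k\le\varepsilon(k,0)\le2^{i-2^i}.$$
Start in the middle of this interval. Whenever a position $l$ with $|l-k|\le\omega$ has $p_l>p_k^{3/4}$, move from $k$ to $l$. Each move lowers $\log\log(1/p_k)$ by at least $\log(4/3)$. This quantity is nonnegative, and it is initially $O(i)$ by (19). So for large $i$ the walk stops inside the interval. At its endpoint $k$, bit-by-bit decoding gives $\varepsilon(k,0)\le2\omega p_k^{3/4}$.

Lemma 4(c) now gives a track through $Mk$ with $\varepsilon=O(p_k^{3/2})$. We also have $p_k\le p'_{Mk}\le M\varepsilon(k,0)$. The first inequality holds because, given all $U_j\bmod\mathfrak m^k$, the bit at $Mk$ is equivalent to $\sum_j[U_j]_k$. Let $V$ be the source of Lemma 5 for this position and track, and put $p=P_e(V)$. As $i\to\infty$, we have $p\to0$, $p\ge p_k/2$ and $\varepsilon=O(p^{3/2})$.

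Choose a power of two $M_1$ with $1/4\le M_1p<1/2$. Apply Lemma 5 with $M_1$ copies and $e=0$. By (3), the resulting position has error probability
$$\tfrac12\bigl(1-(1-2p)^{M_1}\bigr)+O(\sqrt p)\in[0.19,\,0.34].$$
By (1), its entropy lies in $[0.3,\,0.93]$. By Lemma 4(a), it has $\varepsilon=O(\sqrt p)$. This proves (22).

*Growth.* Build a tree whose root is the position and track in (22). A node $(k,S)$ with $\varepsilon(k,S)\le M^{-4}$ has the $M$ children $(Mk+\nu e,S')$, $0\le e<M$. All other nodes have no children. The positions in each generation are distinct.

For every node, Lemma 4(a) and (b) give
$$\sum_{\rm children}\sqrt{\varepsilon'}\le(c_2r\sqrt M+1)\sqrt\varepsilon\le M^{0.6}\sqrt\varepsilon.$$
So $\sum\sqrt\varepsilon\le\sqrt\eta\,M^{0.6i}$ in generation $i$. Since $\varphi$ is Lipschitz, Lemma 5 and (20) give
$$\sum_{\rm children}\varphi(H')\ge M^{0.72}\varphi(H)-c_3\sqrt\varepsilon,$$
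with $c_3$ independent of $\eta$. Taking $c_3\ge M^3$ makes this true for childless nodes as well. The sum $\Phi_i$ of $\varphi(H)$ over generation $i$ therefore obeys
$$\Phi_{i+1}\ge M^{0.72}\Phi_i-c_3\sqrt\eta\,M^{0.6i},\qquad\Phi_0\ge\tfrac1{20}.$$
For small enough $\eta$, summing the geometric series gives $\Phi_i\ge M^{0.72i}/40$. Lengths between two generations are reached by one last step with fewer copies. The same estimates show that this loses only a constant factor. This proves the first assertion.

If $P_{\rm bl}\le1/N$, then (7) and (1) give $H(W_t)\le h_2(1/N)$ on $\mathcal I$. Hence
$$N\bigl(I(W)-R\bigr)=\sum_{t\notin\mathcal I}\bigl(1-H(W_t)\bigr)-\sum_{t\in\mathcal I}H(W_t)\ge\sum_t\varphi\bigl(H(W_t)\bigr)-O(\log N),$$
which proves the second. ∎

## 5 Conclusions and outlook

### 5.1 Further directions

We proved that capacity is achieved only for the open convolutional polar code. It would be interesting to know whether every mixing layer achieves it.

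Theorem 3 transfers a lower bound from polar codes. It does not show that the two scaling exponents are equal. Extending it to quantum outputs would also require a version of (20) for such channels.

Theorem 2 shows where a larger exponent has to be sought. Its proof does not cover layers that change from scale to scale, more than two branches, or nonlinear gates. Nor does it cover decoders that use later frozen bits, such as list decoders and maximum-likelihood decoders.

### 5.2 Conclusion

We have described scale-invariant binary linear two-branch MERA codes through the Frobenius map. For every mixing layer the typical partial distance is $N^{1/2+o(1)}$, and under successive decoding no layer improves on the error exponent of polar codes. The open convolutional polar code attains that exponent up to the symmetric Holevo capacity, and on classical channels it inherits the finite-length obstruction of polar codes. These results leave room for the gains seen in simulations, but show that those gains do not come from a larger error exponent.
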